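\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\is}{\mathrm{is}}
\newcommand{\ifs}{\mathrm{inf}}

\begin{document}

\title{Opacity of Parametric Discrete Event Systems with Acyclic Updates: A Sharp Decidability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Qiu and Yang proved that opacity is undecidable for extended finite automata (EFAs), and decidable once the state parameter is removed. In this paper, we keep the state parameter and assume that it is not updated on any cycle. Given a finite coloring of the observable units, we count how many of the $n$ units of an observation must be inspected, beyond their colors, to refute a wrong guess of the hidden values. Firstly, this number is shown to be either bounded or linear in $n$. Secondly, when it is $o(n)$, current-state, initial-state and infinite-step opacity are proved decidable over Presburger arithmetic, the real field and all automatic structures. This class strictly extends the model without state parameters. Over a general data domain, its opacity is decidable exactly when a finite subcover problem is. Thirdly, for every $\varepsilon>0$, the three properties are undecidable when $\varepsilon n$ units suffice. This holds with guards drawn from any single binary relation of infinite index, whereas relations of finite index give decidable problems.
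\end{abstract}

\begin{IEEEkeywords}
Opacity, discrete event systems, extended finite automata, parametric automata, decidability
\end{IEEEkeywords}

\section{Introduction}

A discrete event system (DES) is \emph{opaque} if every observation of a secret behavior can also be explained by a non-secret one. For finite automata, the current-state, initial-state and infinite-step versions of this property are verified by observer constructions \cite{SH,WL,YL}. A recent overview, including extended models, is \cite{Yin}.

To describe systems that exchange data, Deng, Qiu and Yang \cite{DQY} studied extended finite automata (EFAs), whose states and events carry parameters. They proved the three properties undecidable for EFAs, by keeping the configuration of a counter machine in the state parameter. They also gave verification algorithms for Event-Parameters EFAs (EP-EFAs), which have no state parameter, and asked for a more powerful model with decidable opacity. An EP-EFA cannot describe even one hidden constant from an infinite range, such as a key or a position, that influences a whole run.

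Opacity is a language inclusion problem, and inclusion over infinite alphabets has been studied extensively. It is undecidable for register automata \cite{NSV}. With equality tests, one guessed value already causes undecidability; see \cite{MQ} and the class automata of \cite{BL}. Positive results are known for one register without guessing \cite{KF}, for unambiguous automata \cite{MQ,BKM}, and for deterministic variable automata and symbolic register automata \cite{GKS,SRA}. In these results, stored values are compared with the input by equality or order. Parametric automata \cite{FL,JLMR} allow arithmetic between read-only parameters and the input. Their emptiness is decidable, and their complementation is studied in \cite{AR}. However, very simple systems with a hidden constant have no complement in that model (see Remark~\ref{rem:compl}).

In this paper, we consider Acyclic-Update EFAs (AU-EFAs), where the state parameter has an unknown initial value and is not updated on cycles. To disclose a secret, the intruder must refute \emph{every} choice of hidden values for a non-secret run. The refutation function $\rf(n)$ counts the units needed to refute \emph{one} choice on an observation of length at most $n$, when a finite coloring of all units is given for free. Always $\rf(n)\le n$, and for EP-EFAs one can achieve $\rf(n)=0$. We obtain the following results, each for all three opacity properties.

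\begin{enumerate}
\item Opacity of AU-EFAs with $\rf(n)=o(n)$ is decidable over Presburger arithmetic, the real field and every automatic structure. Membership in this class is also decidable over these domains (Theorem~\ref{thm:main}). The class strictly extends EP-EFAs, which answers the question of \cite{DQY}. It contains all AU-EFAs with finitely ambiguous control, as well as some with unbounded ambiguity.
\item Over an arbitrary data domain, opacity of this class is decidable if and only if the finite subcover problem of the domain is decidable (Theorem~\ref{thm:equiv}).
\item For every $\varepsilon>0$, opacity of AU-EFAs with $\rf(n)\le\varepsilon n$ is undecidable. Neither arithmetic nor equality is needed. With guards drawn from a single binary relation, undecidability holds exactly when the relation has infinite index (Theorem~\ref{thm:undec}). This extends Theorems 1--3 of \cite{DQY} and the known case of equality.
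\end{enumerate}

Our proofs use Simon's factorization forests \cite{Simon,Kuf}, the completeness of the theory of tame pairs \cite{DL}, and a standard Ramsey argument \cite{DOOV}. The preorder and the idempotent arguments of Section V are adapted from the theory of polynomial closure \cite{PW,PZ}. Gaps between constant and linear query measures of regular languages appear in \cite{AGS}. The main new step is the reduction of opacity to finite subcovers.

Section II introduces the models, and Section III defines the problems and the refutation function. Section IV proves undecidability, Section V develops the verification algorithm, and Section VI concludes.

\section{Parametric Models}

This section recalls EFAs and introduces the acyclic-update restriction.

We write $[1:n]=\{1,\ldots,n\}$, and $\epsilon$ for the empty word. A \emph{data domain} $\DD$ is a first-order structure with a finite signature, equality and two distinct constants. \emph{Definable} means defined by a first-order formula of $\DD$. Using the two constants, we code finite disjoint unions of definable sets, and words of bounded length over them, by tuples of a fixed length.

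\begin{definition}[\cite{DQY}]
An \emph{EFA} is a tuple $E=(Q,\Sigma,X,Q_0,Y,Y_0,T)$. Here $Q$ and $\Sigma$ are finite sets of states and event tags, and $Q_0\subseteq Q$. The nonempty sets $X$ and $Y$ are the ranges of event and state parameters, and $\varnothing\ne Y_0\subseteq Y$. The finite set $T$ consists of transitions
\[
q\xrightarrow[k]{\sigma:\varphi:\xi}\widehat q
\]
with tag $\sigma$, \emph{step-length} $k\ge0$, guard $\varphi\subseteq Y\times X^k$ and update $\xi:Y\times X^k\to Y$. Such a transition can be fired at $(q,b)$ with parameters $\bar a\in X^k$ if $\varphi(b,\bar a)$ holds, and it leads to $(\widehat q,\xi(b,\bar a))$. A \emph{run} is a finite sequence of consecutive firings starting in $Q_0\times Y_0$. The EFA is \emph{over $\DD$} if $X$, $Y$, $Y_0$, the guards and the updates are given by formulas of $\DD$.
\end{definition}

The trivial update is $\Xi(b,\bar a)=b$. A transition not labeled with $\Xi$ is called \emph{updating}. An \emph{EP-EFA} is an EFA with $|Y|=1$ and no updating transition.

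\begin{definition}
An \emph{AU-EFA} is an EFA in which no updating transition lies on a cycle of the transition graph on $Q$.
\end{definition}

The guards of an AU-EFA are unrestricted, so the state parameter may be tested arbitrarily often.

\begin{example}\label{ex:key}
Let $X=Y=Y_0=\mathbb Z$. Take one state and one non-updating self-loop of step-length $1$ with guard $x=y$. This AU-EFA repeatedly sends a fixed, initially unknown number.
\end{example}

\begin{example}\label{ex:change}
An agent stays near a hidden point $y_1\in\mathbb R^2$, and at an unknown time may move to another hidden point $y_2$. Let $X=\mathbb R^2$ and $Y=Y_0=\mathbb R^2\times\mathbb R^2$, and let $\varphi_i$ be the guard $\|x-y_i\|^2\le1$. The initial state $q_1$ has a self-loop guarded by $\varphi_1$. A transition $q_1\to q_2$ and a self-loop at $q_2$ are guarded by $\varphi_2$. No transition is updating.
\end{example}

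\begin{proposition}\label{pro:strict}
No EP-EFA generates the same sequences of event parameters as the AU-EFA of Example~\ref{ex:key}, even if tuple boundaries are ignored.
\end{proposition}
\begin{IEEEproof}
Suppose that one does, with maximal step-length $K$. For each $a\in\mathbb Z$, choose a run generating $a^{K+1}$. Cut it after its first transition of nonzero step-length, say $i\in[1:K]$. Two different integers $a,a'$ yield the same $i$ and the same state at the cut. Splicing their runs generates $a^i(a')^{K+1-i}$, a contradiction.
\end{IEEEproof}

\section{Problem Formulation and Assumptions}

This section fixes the observation model, which is that of \cite{DQY}, and defines the quantities used in our results.

\begin{itemize}
\item \textbf{\emph{Assumption 1}}: Sets $Q_s,Q_{ns}\subseteq Q$ of secret and non-secret states are given. For initial-state opacity, they are subsets of $Q_0$.
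\item \textbf{\emph{Assumption 2}}: The intruder knows $E$ and sees only the event parameters that belong to a set $\vartheta\subseteq X$. A firing with parameters $\bar a$ outputs the subtuple of entries in $\vartheta$ as one \emph{unit}, and outputs nothing if this subtuple is empty. For an EFA over $\DD$, the set $\vartheta$ is given by a formula.
\end{itemize}

Let $\theta(\rho)$ be the word of units output by a sequence of firings $\rho$. Let $K$ be the maximal step-length, and let $U=\{\#\}\cup\bigcup_{i=1}^K\vartheta^i$, where the marker $\#$ is treated as an extra unit. For $Z\subseteq Q$, put
\begin{align*}
L^{\cs}(Z)&=\{\theta(\rho)\mid \rho\text{ is a run ending in }Z\},\\
L^{\is}(Z)&=\{\theta(\rho)\mid \rho\text{ is a run starting in }Z\},\\
L^{\ifs}(Z)&=\{\theta(\rho)\#\theta(\rho')\mid \rho\rho'\text{ is a run, }\rho\text{ ends in }Z\}.
\end{align*}

\begin{definition}
For $\pi\in\{\cs,\is,\ifs\}$, the EFA is \emph{$\pi$-opaque} if $L^\pi(Q_s)\subseteq L^\pi(Q_{ns})$. The three cases are \emph{current-state}, \emph{initial-state} and \emph{infinite-step opacity}.
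\end{definition}

Infinite-step opacity is stated here in terms of runs, which is the form verified in \cite[Theorem 6]{DQY}.

Now let $E$ be an AU-EFA. Let $J$ consist of $0$ and the updating transitions. A \emph{scenario} is a tuple $\eta=(\eta_j)_{j\in J}$ in
\[
H=Y_0\times Y^{J\setminus\{0\}}.
\]
A run \emph{follows} $\eta$ if its initial parameter is $\eta_0$ and each updating transition $t$ that it fires produces $\eta_t$. An updating transition is fired at most once in a run, so every run follows some scenario. Define $L^\pi_\eta(Z)$ as above, using only the runs that follow $\eta$. For a fixed $\pi$, write
\[
S_\eta=L^\pi_\eta(Q_s),\qquad N_\eta=L^\pi_\eta(Q_{ns}).
\]
Then $\pi$-opacity is the inclusion
\begin{equation}\label{eq:incl}
\bigcup\nolimits_{\zeta\in H}S_\zeta\subseteq\bigcup\nolimits_{\eta\in H}N_\eta .
\end{equation}

\begin{lemma}\label{lem:acc}
There is a finite set $V$, depending only on $E$ and $\pi$, with the following property. Let $\BB$ be the monoid of Boolean $V\times V$ matrices. For each $Z$, there are Boolean row vectors $\alpha_\eta$, morphisms $M_\eta:U^*\to\BB$ and a Boolean column vector $\omega$ such that
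\[
L^\pi_\eta(Z)=\{w\mid\alpha_\eta M_\eta(w)\omega=1\}\qquad(\eta\in H).
\]
If $E$ is over $\DD$, one can compute formulas in $\eta$ and $u$ for the entries of $\alpha_\eta$ and $M_\eta(u)$, $u\in U$.
\end{lemma}
\begin{IEEEproof}
Use the states $Q\times J$, where $(q,j)$ stands for $(q,\eta_j)$. Consider a transition $t$ from $q$ to $\widehat q$ and a tuple $\bar a$ with $\varphi(\eta_j,\bar a)$. If $t$ is not updating, add a move from $(q,j)$ to $(\widehat q,j)$. If $t$ is updating and $\xi(\eta_j,\bar a)=\eta_t$, add a move from $(q,j)$ to $(\widehat q,t)$. Label the move with the output of $\bar a$. The paths from $Q_0\times\{0\}$ describe exactly the runs following $\eta$.

For $\cs$, the initial states are $Q_0\times\{0\}$ and the final states are $Z\times J$. For $\is$, the initial states are $(Z\cap Q_0)\times\{0\}$ and all states are final. For $\ifs$, take two copies. Start in $Q_0\times\{0\}$ in the first copy, and accept anywhere in the second. Add a $\#$-move from each state of $Z\times J$ in the first copy to its twin.

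Let $C_\eta$ be the reflexive and transitive closure of the silent moves. Multiply the initial vector and the matrix of $u$-moves on the right by $C_\eta$ to obtain $\alpha_\eta$ and $M_\eta(u)$. Let $\omega$ describe the final states. The existence of a move is expressed by quantifying over $\bar a$. Each entry of $C_\eta$ is a finite disjunction over simple paths.
\end{IEEEproof}

From now on, $\alpha_\eta,M_\eta,\omega$ refer to $N_\eta$, and $M^s_\zeta$ denotes the morphism for $S_\zeta$.

A \emph{coloring} is a map $\chi$ from $U$ to a finite set $A$, extended to words letter by letter. For an EFA over $\DD$, the coloring is part of the input, and its classes are given by formulas. The \emph{length coloring} records the length of each tuple and gives $\#$ its own color.

\begin{definition}\label{def:ref}
A set $I$ of positions of $w\in U^*$ \emph{refutes} $\eta$ on $w$ if there is no $w'\in N_\eta$ that satisfies $\chi(w')=\chi(w)$ and agrees with $w$ on $I$. Let $\rf(n)$ be the least $m\ge0$ such that, whenever $\eta\in H$, $|w|\le n$ and $w\notin N_\eta$, some set of at most $m$ positions refutes $\eta$ on $w$. The \emph{width} is $\sup_n\rf(n)$.
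\end{definition}

These notions depend on $\pi$, $Q_{ns}$, $\vartheta$ and $\chi$, but not on $Q_s$. The refuting set may depend on $\eta$. Hence an observation that refutes all scenarios can be very long even at width $1$ (see Example~\ref{ex:cover}).

The \emph{control skeleton} is the finite automaton over $A$ with states $V$ and final vector $\omega$, defined as follows. A state is initial if it is initial for some $\alpha_\eta$. An $a$-edge is present if it is present in some $M_\eta(u)$ with $\chi(u)=a$.

\begin{proposition}\label{pro:width}
1) Every EP-EFA over $\DD$ has width $0$ for a computable coloring.

2) If the control skeleton has at most $k$ accepting paths on each word, then the width is at most $k$.
\end{proposition}
\begin{IEEEproof}
1) There is only one scenario $\eta$. Take $\chi(u)=M_\eta(u)$.

2) Let $w=u_1\cdots u_n\notin N_\eta$. Consider each accepting skeleton path $v_0\cdots v_n$ on $\chi(w)$ with $\alpha_\eta[v_0]=1$. Since $w$ is rejected, we can choose $i$ with $M_\eta(u_i)[v_{i-1},v_i]=0$. The at most $k$ chosen positions refute $\eta$.
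\end{IEEEproof}

\begin{example}
Consider current-state opacity with the length coloring. By Proposition~\ref{pro:width}, Example~\ref{ex:key} has width at most $1$. In Example~\ref{ex:change}, let both states be non-secret. There are $n+1$ control paths of length $n$, but the width is at most $2$. Indeed, in a rejected sequence of points, $\varphi_1$ fails for the first time at some position $i$, and $\varphi_2$ fails at some $j\ge i$. The set $\{i,j\}$ refutes the scenario.
\end{example}

\begin{remark}\label{rem:compl}
Inclusion (\ref{eq:incl}) cannot in general be checked by complementing its right side, even at width $1$. Over $\mathbb Z$, take a transition guarded by $0\le y\le x$, leading to a non-secret state with a self-loop guarded by $x\ne y$. The complement of the non-secret language contains $\langle p\rangle\langle0\rangle\langle1\rangle\cdots\langle p\rangle$. It contains no word obtained from this one by deleting a nonempty factor after the first unit. For large $p$, any acceptor as in Lemma~\ref{lem:acc} would permit such a deletion.
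\end{remark}

\begin{definition}
The \emph{finite subcover problem} $\mathrm{FS}(\DD)$ takes a formula $\psi(p,y,x)$, where $p,y,x$ are tuples of variables. It asks whether there are a value of $p$ and a \emph{finite} set $W$ of values of $x$ such that
\[
(\forall y)(\exists x\in W)\ \psi(p,y,x).
\]
\end{definition}

A sentence, viewed as a formula with dummy variables, is a positive instance exactly when it is true. Thus an algorithm for $\mathrm{FS}(\DD)$ also decides the first-order theory of $\DD$.

\section{Undecidability of Opacity in AU-EFAs}

This section determines which binary relations make opacity undecidable when used as guards. We reduce from two-counter machines and, as in \cite{NSV}, let one part of the system accept the faulty encodings. The difficulty is to compare two counter values with a single state parameter and no equality test.

Let $D$ be a nonempty set and $R\subseteq D\times D$. The \emph{index} of $R$ is the number of distinct columns $\{a\mid R(a,b)\}$, $b\in D$. Equality, order, divisibility and $|a-b|\le1$ all have infinite index on $\mathbb Z$.

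\begin{definition}
An \emph{$R$-EFA} is an EFA with $X=Y=Y_0=\vartheta=D$ and positive step-lengths, in which each guard is one of
\[
\top,\quad R(y,x),\quad\neg R(y,x),\quad R(x,y),\quad\neg R(x,y),
\]
and each update is $\Xi$ or $y\leftarrow x$. Here $x$ is the first parameter of the event.
\end{definition}

The first lemma lets us treat the three opacity properties together.

\begin{lemma}\label{lem:wrap}
Let $\vartheta=X$, and let $E$ be the disjoint union of $E_s$, $E_{ns}$ and $E_\top$, with step-lengths in $[1:K]$. Suppose that:
\begin{itemize}
\item $E_s$ and $E_{ns}$ have non-initial states $f_s$ and $f_{ns}$, respectively, with no outgoing transitions;
\item the transitions of step-length $K$ are exactly those entering $f_s$ or $f_{ns}$;
\item $E_\top$ is a single initial state with a non-updating self-loop, guarded by $\top$, for each step-length in $[1:K-1]$.
\end{itemize}
For $\cs$ and $\ifs$, let $Q_s=\{f_s\}$ and $Q_{ns}=\{f_{ns}\}$. For $\is$, let $Q_s$ be the initial states of $E_s$, and $Q_{ns}=Q_0\setminus Q_s$. Then each opacity property is equivalent to
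\begin{equation}\label{eq:wrap}
L^{\cs}(\{f_s\})\subseteq L^{\cs}(\{f_{ns}\}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The case $\cs$ is the definition. The languages for $\ifs$ are those in (\ref{eq:wrap}) with $\#$ appended. For $\is$, every observation without a unit of length $K$ is generated by $E_\top$. The other observations come exactly from the runs ending in $f_s$ or $f_{ns}$.
\end{IEEEproof}

The next lemma is a standard Ramsey-type fact (cf.\ \cite{DOOV}).

\begin{lemma}\label{lem:ramsey}
Let $R$ have infinite index. After possibly replacing $R$ by its complement, there are $a_i,b_i\in D$, $i\ge1$, and a relation $\triangleleft\in\{=,\le\}$ such that
\begin{equation}\label{eq:ladder}
R(a_i,b_j)\iff j\triangleleft i .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $D_0$ be an infinite set of elements with distinct columns. Given an infinite $D_{i-1}\subseteq D_0$, choose $a_i$ such that $R(a_i,\cdot)$ splits $D_{i-1}$ into two nonempty parts. Let $D_i$ be an infinite part, and choose $b_i$ in the other part. For $j>i$, the truth values of $R(a_i,b_j)$ and $R(a_i,b_i)$ then differ. By Ramsey's theorem, pass to an infinite subsequence on which $R(a_i,b_i)$ is constant, and $R(a_i,b_j)$ is constant for $j<i$. Complement $R$ if the diagonal value is false.
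\end{IEEEproof}

Fix $R$ and $\triangleleft$ as in the lemma. Call any finite list $\Lambda=(a_1,b_1)\cdots(a_n,b_n)$ satisfying (\ref{eq:ladder}) a \emph{ladder}. For a list $\Lambda$ and $z\in D$, define the binary words
\begin{align*}
\mathrm{row}_z(\Lambda)&=R(z,b_1)\cdots R(z,b_n),\\
\mathrm{col}_z(\Lambda)&=R(a_1,z)\cdots R(a_n,z).
\end{align*}
The \emph{shape} of a binary word records the parity of its number of ones, and which of $0^*10^*$, $1^+0^*$ and $0^*1^+$ contain it. A finite automaton can compute the shape. Two lists are \emph{alike} if, for every $z\in D$, their row words have the same shape and their column words have the same shape.

\begin{lemma}\label{lem:alike}
Two ladders that are alike have the same length.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=(a_i,b_i)_{i\le n}$ and $\Lambda'=(a'_j,b'_j)_{j\le n'}$. Consider the $n\times n'$ matrix $C_{ij}=R(a_i,b'_j)$. Its $i$th row is $\mathrm{row}_{a_i}(\Lambda')$, which has the shape of $\mathrm{row}_{a_i}(\Lambda)$. Its $j$th column is $\mathrm{col}_{b'_j}(\Lambda)$, which has the shape of $\mathrm{col}_{b'_j}(\Lambda')$.

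If $\triangleleft$ is equality, each row and each column of $C$ therefore contains exactly one $1$. Hence $n=n'$.

If $\triangleleft$ is $\le$, then $\mathrm{row}_{a_i}(\Lambda)=1^i0^{n-i}$. So the $i$th row of $C$ is $1^{s_i}0^{n'-s_i}$, with $s_i\ge1$ and $s_i\equiv i\pmod 2$. Each column of $C$ lies in $0^*1^+$, so $s_i\le s_{i+1}$. Parity makes these inequalities strict, which gives $n\le n'$. By symmetry, $n'\le n$.
\end{IEEEproof}

\begin{theorem}\label{thm:undec}
Fix $R\subseteq D\times D$, $\pi\in\{\cs,\is,\ifs\}$ and $\varepsilon>0$.

1) If $R$ has finite index, then $\pi$-opacity of $R$-EFAs is decidable.

2) If $R$ has infinite index, then $\pi$-opacity of $R$-EFAs is undecidable. This holds even for AU-EFAs that update at most once in each run and satisfy $\rf(n)\le\varepsilon n$ for the length coloring.
\end{theorem}
\begin{IEEEproof}
1) Finitely many columns give finitely many rows. Identify elements having the same row and the same column. Guards and updates respect this finite equivalence. Hence a word belongs to $L^\pi(Z)$ exactly when its word of classes belongs to the corresponding language of the finite quotient system. Opacity is thus an inclusion of regular languages.

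2) The set of allowed guards is unchanged when $R$ is complemented, so assume (\ref{eq:ladder}). Consider a deterministic two-counter machine. Each instruction halts, increments a counter, or tests a counter for zero and decrements it if it is positive. Halting from zero counters is undecidable \cite{Minsky}. A \emph{step} is a non-halting instruction together with its outcome.

\emph{Encoding.} Use labels $\mathsf a_1,\mathsf b_1,\mathsf a_2,\mathsf b_2$, one label for each step, a dummy label, and an end label $\$$. Number them $1,\ldots,K$, with $\$$ last. The label of a unit is given by its length, and its \emph{value} is its first entry. A \emph{block} is a word labeled in $(\mathsf a_1\mathsf b_1)^*(\mathsf a_2\mathsf b_2)^*$. Its values form one list of pairs for each counter $c\in\{1,2\}$, called the $c$-list.

The part $E_s$ uses only $\top$ and $\Xi$. It reaches $f_s$ on exactly the words
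\begin{equation}\label{eq:code}
B_0\lambda_1B_1\cdots\lambda_hB_h\$
\end{equation}
with blocks $B_t$ and steps $\lambda_t$ that meet the following regular conditions on labels:
\begin{itemize}
\item $B_0$ is empty, and $\lambda_1\cdots\lambda_h$ is a control path from the initial instruction to a halting instruction;
\item the $c$-list is empty before a zero outcome on $c$;
\item the $c$-list is nonempty before a decrement of $c$ and after an increment of $c$.
\end{itemize}
For each $t$ and $c$, the \emph{compared lists} are the $c$-lists of $B_{t-1}$ and $B_t$, with one adjustment. If $\lambda_t$ increments $c$, drop the last pair of the second list. If it decrements $c$, drop the last pair of the first.

\emph{Faults.} On words of the form (\ref{eq:code}), the part $E_{ns}$ reaches $f_{ns}$ exactly when one of two faults occurs. It has a separate branch for each.

The first fault is that some list is not a ladder. It is witnessed by two values $a_i,b_j$ in one list that violate (\ref{eq:ladder}). The branch nondeterministically stores the earlier value and tests it against the later one. The required truth value depends only on whether $j<i$, $j=i$ or $j>i$. The control can distinguish these cases, since the values arrive in the order $a_1b_1a_2b_2\cdots$. After storing, the branch never returns to its earlier states and never updates again.

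The second fault is that two compared lists are not alike. This branch never updates, and uses its arbitrary initial parameter $y$ as $z$. It branches on $R(y,x)$ at the $\mathsf b$-labels and on $R(x,y)$ at the $\mathsf a$-labels. Its control therefore reads the labels annotated with the bits of all row and column words of $z$. A difference of shapes between two compared lists is a regular property of this annotated word.

\emph{Correctness.} Suppose that the machine halts. Represent each counter value $n$ by the first $n$ pairs from Lemma~\ref{lem:ramsey}. All lists are ladders and all compared lists are identical. The word has no fault, so (\ref{eq:wrap}) fails.

Conversely, take a word (\ref{eq:code}) without faults. Prefixes of ladders are ladders, so compared lists have equal lengths by Lemma~\ref{lem:alike}. The list lengths therefore form a halting computation. After adding $E_\top$, Lemma~\ref{lem:wrap} shows that the system is $\pi$-opaque exactly when the machine does not halt.

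\emph{Padding.} Choose $d$ with $1/(d+1)\le\varepsilon$. Replace each transition of $E_s$ and $E_{ns}$ by a chain of $d$ dummy transitions followed by that transition. Dummy transitions use $\top$ and $\Xi$. This preserves the truth of (\ref{eq:wrap}) and the hypotheses of Lemma~\ref{lem:wrap}.

Let $w\notin N_\eta$ and $|w|\le n$. If no word with the colors of $w$ lies in $N_\eta$, the empty set refutes $\eta$. Otherwise such a word comes from $E_{ns}$, since a path in $E_\top$ would also accept $w$. Then at most $n/(d+1)$ units of $w$ are neither dummy nor $\#$. Their positions refute $\eta$, because the values of dummy units are never used.
\end{IEEEproof}

\begin{remark}
The reductions of \cite{DQY} update a triple of integers on a cycle and rest on the undecidability of reachability. Here each run handles at most one stored value. Undecidability comes from the intruder's need to exclude all non-secret runs at once.
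\end{remark}

\section{Opacity of AU-EFAs with Sublinear Refutations}

In this section, we first show that sublinear refutations are bounded. We then replace one long revealing observation by a finite set of short ones, and derive the verification algorithm. Throughout, an AU-EFA, a property $\pi$ and a coloring $\chi$ are fixed.

We use the following theorem of Simon \cite{Simon}, with the height bound from \cite{Kuf}. For an infinite alphabet, it is applied to the sequence of images of the letters.

\begin{lemma}\label{lem:simon}
Let $f:U^*\to F$ be a morphism into a finite monoid. Every nonempty word is the sequence of leaves of an ordered tree of height at most $3|F|$ with the following property. Each internal node has either two children, or at least three children whose words all have the same idempotent image under $f$.
\end{lemma}

\subsection{Growth of Refutations}

For $\eta\in H$ and $a\in A$, put
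\[
\kappa_\eta(a)=\{M_\eta(u)\mid u\in U,\ \chi(u)=a\}\subseteq\BB .
\]
A tuple $(\eta,p,r,v,s)$ with $p,r,v,s\in U^*$ is \emph{unstable} if $M_\eta(r)$ is idempotent and
\[
\chi(v)=\chi(r),\qquad prs\notin N_\eta,\qquad prvrs\in N_\eta .
\]

\begin{theorem}\label{thm:gap}
If an unstable tuple exists, then $\rf(n)=\Theta(n)$. Otherwise the width is at most $2^{3|\BB|}$. For AU-EFAs over a domain with a decidable first-order theory, one can decide which case holds.
\end{theorem}
\begin{IEEEproof}
Let $(\eta,p,r,v,s)$ be unstable. Then $r\ne\epsilon$, and $pr^{k+2}s\notin N_\eta$ for every $k$. Replace any one of the $k$ inner copies of $r$ by $v$. The result has the same colors, and its matrix is $M_\eta(prvrs)$, so it lies in $N_\eta$. A refuting set must therefore meet all $k$ copies. Together with $\rf(n)\le n$, this gives $\rf(n)=\Theta(n)$.

Now suppose that no tuple is unstable. Let $w\notin N_\eta$; we may assume $w\ne\epsilon$. Take a tree for $w$ and $M_\eta$ from Lemma~\ref{lem:simon}. Select the root, and recursively select the first and last children of each selected node. The set $I$ of selected leaves has at most $2^{3|\BB|}$ elements. For a selected node with at least three children, call the concatenation of its unselected children its \emph{middle}. The middles partition the positions outside $I$.

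Let $w'$ have the colors of $w$ and agree with it on $I$. Change $w$ into $w'$ by overwriting one middle at a time, treating ancestors before descendants. When a middle $r$ is overwritten by $v$, the first and last children $r_1,r_2$ of its node are still unchanged. The words $r_1,r,r_2$ have the same idempotent matrix. Thus the current word $pr_1rr_2s$ has the matrix of $prs$, and the next word $pr_1vr_2s$ has the matrix of $prvrs$. As no tuple is unstable, the word stays outside $N_\eta$ at each step. Hence $I$ refutes $\eta$.

Finally, the pairs $(M_\eta(r),M_\eta(v))$ with $\chi(r)=\chi(v)$ form the submonoid of $\BB\times\BB$ generated by $\bigcup_a\kappa_\eta(a)\times\kappa_\eta(a)$. The possible matrices of $p$ and $s$ form the submonoid generated by $\bigcup_a\kappa_\eta(a)$. So the existence of an unstable tuple for $\eta$ can be computed from $(\alpha_\eta,\kappa_\eta)$. This pair has finitely many possible values. For each value, a first-order sentence states that some $\eta\in H$ realizes it.
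\end{IEEEproof}

\subsection{Finite Sets of Short Witnesses}

Assume in this subsection that the width is at most $m$. For any map $\kappa:A\to2^{\BB}$ and any word $w=u_1\cdots u_n$, define the setwise product
\[
\kappa(w)=\kappa(\chi(u_1))\cdots\kappa(\chi(u_n)),
\]
where $\kappa(\epsilon)$ contains only the identity matrix. In particular,
\begin{equation}\label{eq:kappa}
\kappa_\eta(w)=\{M_\eta(w')\mid\chi(w')=\chi(w)\}.
\end{equation}
There are finitely many maps $\kappa$. For $\zeta\in H$, let
\[
g_\zeta(w)=\big(M^s_\zeta(w),(\kappa(w))_{\kappa}\big).
\]
This is a morphism into a finite product monoid $G$ that does not depend on $\zeta$. For fixed $\zeta$, the value $g_\zeta(w)$ determines whether $w\in S_\zeta$.

Fix $\zeta$. Write $w\preceq w'$ if, for every factorization
\[
w=w_0u_1w_1\cdots u_lw_l,\qquad 0\le l\le m,\quad u_i\in U,
\]
there is a factorization $w'=w'_0u_1w'_1\cdots u_lw'_l$ with the same units $u_i$ and with $g_\zeta(w'_i)=g_\zeta(w_i)$ for all $i$. We call the displayed occurrences of the $u_i$ \emph{marked}.

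The relation $\preceq$ is reflexive and transitive. It is also compatible with concatenation, since the marks in two factors can be matched separately. Taking $l=0$ shows that $w\preceq w'$ implies $g_\zeta(w)=g_\zeta(w')$.

\begin{lemma}\label{lem:mono}
Let $w\preceq w'$. If $w\in S_\zeta$, then $w'\in S_\zeta$. For every $\eta\in H$, if $w\notin N_\eta$, then $w'\notin N_\eta$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from $g_\zeta(w)=g_\zeta(w')$. For the second, mark a refuting set of $l\le m$ positions of $w$. By (\ref{eq:kappa}),
\[
\alpha_\eta C_0M_\eta(u_1)C_1\cdots M_\eta(u_l)C_l\,\omega=0
\]
for all $C_i\in\kappa_\eta(w_i)$. In a matching factorization of $w'$, we have $M_\eta(w'_i)\in\kappa_\eta(w'_i)=\kappa_\eta(w_i)$. Take $C_i=M_\eta(w'_i)$.
\end{IEEEproof}

\begin{definition}
\emph{Templates}, each with a value in $G$, are defined inductively.
\begin{enumerate}
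\item For $c\in G$, the \emph{slot} $(c)$ is a template of value $c$ and height $0$.
\item A product $\tau_1\cdots\tau_k$ of templates, $2\le k\le2m+2$, is a template. Its value is the product of their values.
\item If $\tau_1,\ldots,\tau_{2m+2}$ all have the same idempotent value $e$, then
\[
\tau_1\cdots\tau_{m+1}\,[e]\,\tau_{m+2}\cdots\tau_{2m+2}
\]
is a template of value $e$. The symbol $[e]$ is a \emph{hole}.
\end{enumerate}
In the last two cases, the height is one more than the maximal height of the $\tau_i$. A \emph{filling} $\bar u$ for $\zeta$ assigns to each occurrence of a slot $(c)$ a unit with image $c$ under $g_\zeta$. An \emph{instance} of $(\tau,\zeta,\bar u)$ is obtained by inserting these units and replacing each hole $[e]$ by an arbitrary word with image $e$.
\end{definition}

The image of an instance is the value of its template. Let $\mathcal T$ consist of the templates of height at most $3|G|$, together with an empty template whose only instance is $\epsilon$. This set is finite and computable.

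\begin{lemma}\label{lem:cover}
For every $\zeta$, each word is an instance of $(\tau,\zeta,\bar u)$ for some $\tau\in\mathcal T$ and some filling $\bar u$.
\end{lemma}
\begin{IEEEproof}
For a nonempty word, apply Lemma~\ref{lem:simon} to $g_\zeta$. Turn leaves into slots, and nodes with at most $2m+2$ children into products. At a node with more children, keep the first $m+1$ and the last $m+1$, and replace the rest by a hole.
\end{IEEEproof}

\begin{lemma}\label{lem:directed}
Every nonempty finite set of instances of $(\tau,\zeta,\bar u)$ has an upper bound for $\preceq$ that is again such an instance.
\end{lemma}
\begin{IEEEproof}
It suffices to treat two instances. We use induction on $\tau$. Slots and the empty template have a single instance. Products follow from compatibility with concatenation.

Consider a template of the third kind. For each subtemplate, replace its two instances by a common upper bound. By compatibility, we may thus assume that the two words are
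\[
w=pzs,\qquad w'=pz's,
\]
where $p=p_1\cdots p_{m+1}$ and $s=s_1\cdots s_{m+1}$. All of $p_i,s_i,z,z'$ have the idempotent image $e$. Hence $ww'=p(zspz')s$ is an instance.

Mark at most $m$ positions of $w$. Some $s_i$ contains no mark. Replacing this factor by
\[
s_i\cdots s_{m+1}\,p\,z'\,s_1\cdots s_i
\]
turns $w$ into $ww'$. The new factor also has image $e$, so the images of all gaps between marks are unchanged. Therefore $w\preceq ww'$.

Likewise, if at most $m$ positions of $w'$ are marked, some $p_i$ contains no mark. Replacing it by $p_i\cdots p_{m+1}\,z\,s\,p_1\cdots p_i$ turns $w'$ into $ww'$. Therefore $w'\preceq ww'$.
\end{IEEEproof}

Call an instance \emph{short} if it can be obtained by putting words of length less than $|G||\BB|$ into the holes.

\begin{theorem}\label{thm:witness}
An AU-EFA of width at most $m$ fails to be $\pi$-opaque if and only if there are $\tau\in\mathcal T$, $\zeta\in H$, a filling $\bar u$, and a finite set $W\subseteq S_\zeta$ of short instances of $(\tau,\zeta,\bar u)$ such that
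\begin{equation}\label{eq:witness}
(\forall\eta\in H)(\exists w\in W)\ w\notin N_\eta .
\end{equation}
\end{theorem}
\begin{IEEEproof}
($\Leftarrow$) Since $H$ is nonempty, so is $W$. Let $w^*$ be an upper bound of $W$ from Lemma~\ref{lem:directed}. By Lemma~\ref{lem:mono}, $w^*$ belongs to $S_\zeta$ and to no $N_\eta$. So (\ref{eq:incl}) fails.

($\Rightarrow$) Let $w^*\in S_\zeta$ belong to no $N_\eta$. By Lemma~\ref{lem:cover}, it is an instance of some $(\tau,\zeta,\bar u)$. Let $W$ consist of the short instances of this triple that are subsequences of $w^*$. The set $W$ is finite. Its members have image $g_\zeta(w^*)$, so they lie in $S_\zeta$.

Fix $\eta$. If the word in a hole has length at least $|G||\BB|$, two of its prefixes have the same image under $(g_\zeta,M_\eta)$. Deleting the factor between them preserves both images of that word. Repeating this operation on $w^*$ yields $w\in W$ with $M_\eta(w)=M_\eta(w^*)$. Hence $w\notin N_\eta$.
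\end{IEEEproof}

\subsection{Verification of Opacity}

Now let the AU-EFA be over $\DD$. The short instances of a template have bounded length, so they can be coded by tuples $x$. For $\tau\in\mathcal T$, let $\psi_\tau((\zeta,\bar u),\eta,x)$ state that
\begin{itemize}
\item $\zeta\in H$, and $\bar u$ is a filling of $\tau$ for $\zeta$;
\item $x$ codes a short instance $w$ of $(\tau,\zeta,\bar u)$, and $w\in S_\zeta$;
\item if $\eta\in H$, then $w\notin N_\eta$.
\end{itemize}
By Lemma~\ref{lem:acc} and the definability of $\chi$, the values $g_\zeta(u)$ and $M_\eta(u)$ are definable. Products of bounded length in a finite monoid are expressed by finite case distinctions. So $\psi_\tau$ is a computable first-order formula. The condition of Theorem~\ref{thm:witness} says exactly that some $\psi_\tau$ is a positive instance of $\mathrm{FS}(\DD)$. This gives Algorithm~\ref{alg}.

\begin{algorithm}
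\caption{Verification of $\pi$-opacity for an AU-EFA over $\DD$ with a coloring $\chi$.}
\label{alg}
\textbf{Step 1)} Compute the formulas for $S_\zeta$ and $N_\eta$ from Lemma~\ref{lem:acc}.\par
\textbf{Step 2)} Use Theorem~\ref{thm:gap} to test for an unstable tuple. If there is one, report that $\rf(n)=\Theta(n)$ and stop. Otherwise set $m=2^{3|\BB|}$.\par
\textbf{Step 3)} Compute $G$, $\mathcal T$ and the formulas $\psi_\tau$.\par
\textbf{Step 4)} Report that the system is $\pi$-opaque if and only if no $\psi_\tau$ is a positive instance of $\mathrm{FS}(\DD)$.
\end{algorithm}

\begin{theorem}\label{thm:equiv}
For every data domain $\DD$ and each $\pi\in\{\cs,\is,\ifs\}$, the following are equivalent.
\begin{enumerate}
\item $\mathrm{FS}(\DD)$ is decidable.
\item $\pi$-opacity is decidable for AU-EFAs over $\DD$ with $\rf(n)=o(n)$.
\item $\pi$-opacity is decidable for EFAs over $\DD$ with no updating transition and width at most $2$.
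\end{enumerate}
If they hold, it is also decidable whether an AU-EFA over $\DD$ with a given coloring satisfies $\rf(n)=o(n)$.
\end{theorem}
\begin{IEEEproof}
Under 1), the first-order theory of $\DD$ is decidable, so all steps of Algorithm~\ref{alg} are effective. Theorems~\ref{thm:gap} and \ref{thm:witness} give 2) and the last claim. Clearly 2) implies 3).

Assume 3), and let $\psi(p,y,x)$ be given. Add dummy variables so that $p$ and $x$ have the same positive length. Let $X=\vartheta$ be the set of all tuples of this length. The state parameter is a pair $(p,y)$, with arbitrary initial value, and is never updated.

We apply Lemma~\ref{lem:wrap} with $K=3$. Each of $E_s$ and $E_{ns}$ has three states. It consists of an initial transition of step-length $1$, then a self-loop of step-length $2$, then a final transition of step-length $3$. All guards are $\top$ except two in $E_{ns}$: its initial transition has guard $x^1=p$, and its loop has guard $\neg\psi(p,y,x^1)$. Here $x^1$ is the first event parameter. For the length coloring, the control skeleton has at most two accepting paths on each word. So the width is at most $2$.

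The words reaching $f_s$ are all the words
\[
\langle p\rangle\langle x_1,\cdot\rangle\cdots\langle x_n,\cdot\rangle\langle\cdot,\cdot,\cdot\rangle .
\]
Such a word fails to reach $f_{ns}$ exactly when every $y$ satisfies $\psi(p,y,x_i)$ for some $i$. Thus the system is not $\pi$-opaque exactly when $\psi$ is a positive instance, which proves 1).
\end{IEEEproof}

It remains to solve the finite subcover problem in concrete domains. We need two published results.

A structure is \emph{automatic} if its universe is a regular language over a finite alphabet, and its relations and the graphs of its functions are recognized by synchronous finite automata. Its first-order theory is then decidable \cite{KN}. Presburger arithmetic $(\mathbb Z,0,1,+,<)$ has such a presentation.

A \emph{tame pair} $(F^*,F)$ consists of a real closed field $F^*$ and a proper real closed subfield $F$ with the following property. For each $a\in F^*$ with $|a|$ bounded by an element of $F$, there is $b\in F$ such that $|a-b|$ is smaller than every positive element of $F$. The theory of tame pairs, in the language of ordered fields with a predicate for $F$, is complete \cite{DL}; see also \cite[Section 5]{AD}. Its axioms are computable, so it is decidable.

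\begin{lemma}\label{lem:fs}
$\mathrm{FS}(\DD)$ is decidable if $\DD$ is automatic or is the real field $(\mathbb R,0,1,+,\times,<)$.
\end{lemma}
\begin{IEEEproof}
An automatic structure stays automatic when comparison of word lengths is added. A set of tuples of fixed arity is finite exactly when the lengths of their entries are bounded. So $\psi$ is a positive instance exactly when
\[
(\exists p)(\exists z)(\forall y)(\exists x)\Big[\psi(p,y,x)\wedge\bigwedge\nolimits_i|x_i|\le|z|\Big],
\]
and this sentence is decidable.

For the real field, let $\mathbb R^*$ be an $|\mathbb R|^+$-saturated elementary extension. Since $\mathbb R$ is Dedekind complete, $(\mathbb R^*,\mathbb R)$ is a tame pair. Fix a real tuple $p$. If finitely many real tuples $x$ cover all real tuples $y$, then by elementarity they cover all tuples $y$ from $\mathbb R^*$. Otherwise the set
\[
\{\neg\psi(p,y,x)\mid x\text{ is a real tuple}\}
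\]
of formulas in $y$ is finitely satisfiable. By saturation, it is realized in $\mathbb R^*$. Hence $\psi$ is a positive instance exactly when the pair satisfies
\begin{equation}\label{eq:pair}
(\exists p\in\mathbb R)(\forall y\in\mathbb R^*)(\exists x\in\mathbb R)\ \psi(p,y,x),
\end{equation}
where membership is coordinatewise and $\psi$ is evaluated in $\mathbb R^*$. This sentence is decidable.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\DD$ be Presburger arithmetic, the real field, or any automatic data domain. For each of current-state, initial-state and infinite-step opacity, the following statements hold for AU-EFAs over $\DD$ with a given coloring.
\begin{enumerate}
\item It is decidable whether $\rf(n)=o(n)$.
\item Opacity is decidable for the systems with $\rf(n)=o(n)$.
\item If $\DD$ is infinite, then for every $\varepsilon>0$, opacity is undecidable for the systems with $\rf(n)\le\varepsilon n$.
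\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first two statements follow from Theorem~\ref{thm:equiv} and Lemma~\ref{lem:fs}. The third is Theorem~\ref{thm:undec} with equality as $R$.
\end{IEEEproof}

\begin{remark}
For an EP-EFA, $H$ is a singleton, so $W$ in (\ref{eq:witness}) can be taken to be a singleton. Step 4) is then a first-order test. Theorem~\ref{thm:equiv} shows that the finite subcover assumption cannot be avoided for the larger class. The number and size of the formulas $\psi_\tau$ are bounded by a tower of exponentials of fixed height. We make no claim that this is optimal, and for EP-EFAs the observer of \cite{DQY} is much cheaper.
\end{remark}

\begin{example}\label{ex:cover}
Over the real field, let $X=Y=\vartheta=(0,1]$. Take two initial states, one secret and one non-secret, each with a non-updating self-loop of step-length $1$. The secret loop has guard $\top$, and the non-secret loop has guard $2|x-y|\ge x$. For current-state opacity and the length coloring, the width is at most $1$. The unit $\langle x\rangle$ excludes exactly the values $y\in(x/2,3x/2)$.

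Firstly, let $Y_0=(0,1]$. Every $y$ is excluded by the unit $\langle y\rangle$. Nevertheless the system is opaque, since $y=\min_ix_i/2$ explains $\langle x_1\rangle\cdots\langle x_n\rangle$. So the finiteness of $W$ in Theorem~\ref{thm:witness} is essential. In (\ref{eq:pair}), opacity is witnessed by a positive infinitesimal $y$.

Secondly, let $Y_0=[\delta,1]$ with rational $\delta\in(0,1)$. By compactness, finitely many of the intervals cover $Y_0$, so the system is not opaque. The endpoints of each interval have ratio $3$. Hence a revealing observation has at least $\log_3(1/\delta)$ units, although the number of states and the width bound are fixed.
\end{example}

\section{Conclusion}

We have shown that a state parameter is compatible with decidable opacity, provided that it is not updated on cycles and that wrong scenarios have sublinear refutations. This holds over Presburger arithmetic, the real field and automatic structures, and in general exactly over the domains with a decidable finite subcover problem. The growth condition is sharp, since every linear bound leads to undecidability, for every guard relation of infinite index.

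The exact complexity of the decidable case remains open. It would also be useful to find a coloring of finite width automatically whenever one exists.

\end{document}
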